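# How fast can misclassification rewards be learned?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An advertising platform that sorts users into latent purchase types needs to know what it earns when a user is placed in the wrong type. In the framework of Luo, Wu and Geng (2025), these misclassification rewards determine the optimal pseudo-strata. They are identified by a revenue model that is additive in two groups of covariates, $A$ and $C$. We ask how accurately they can be estimated. The answer is governed by the distribution of one scalar, the contribution of $A$ to the treatment effect of always buyers. For every such distribution, we give a local minimax lower bound as an interval-packing formula. Under a smoothness condition, one estimator attains this bound without knowing the distribution, and an undersmoothed version gives uniformly valid Wald intervals. The rate is $n^{-1/2}$ exactly when the scalar has a square-integrable density. A turning point in the effect of a continuous covariate changes it to $(\log n/n)^{1/2}$, and flatter critical points cost a power of $n$. An exclusion restriction gives the slowest possible rate. When the strata probabilities are known or parametric, the square of the same formula gives the optimal regret for learning the labels, under a margin condition.

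## 1 Introduction

### 1.1 Background and Main Contributions

Users who may be shown an ad fall into four principal strata (Frangakis and Rubin, 2002): always, persuadable, discouraged and never buyers. Each stratum has its own best treatment policy. Because strata are latent, Luo et al. (2025) assign each user a *pseudo-stratum*. Their rule combines the strata probabilities with *misclassification rewards*, the mean revenues obtained by applying one stratum's policy to another stratum.

They identify the rewards through a model that is parametric in covariates $A$ and nonparametric in covariates $C$. Their plug-in estimator inherits the uniform convergence rate of the fitted regressions. For $s$-smooth functions of a $d$-dimensional $C$, that rate is at best $(\log n/n)^{s/(2s+d)}$ (Stone, 1982). We ask what the best rate is, and whether additivity helps with estimation as well as identification.

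The difficulty lies at the decision boundary of the always buyers. They are indifferent to treatment there, but persuadable and discouraged buyers are not. A small error in the boundary therefore changes the rewards to first order. Under additivity, the boundary is $T+\tau(C)=0$ for an index $T=\mu^{\mathrm T}q(A)$. Variation in $T$ moves the boundary across the level sets of $\tau$ and averages out errors in $\tau$. We determine how much this averaging helps, through four contributions:

(i) We introduce a packing functional $r_n(\nu)$ of the law $\nu$ of $T$, and evaluate it for continuous, discrete and polynomial indices.

(ii) We prove that $r_n(\nu)$ is a lower bound at every distribution in the model, even if the true strata are observed.

(iii) We attain this bound when $s>1+d/2$ and the nuisance functions are estimated accurately enough. We also construct Wald intervals that require no knowledge of $\nu$ or of the rate.

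(iv) We show that estimating the rewards contributes regret of order $r_n(\nu)^2$ to pseudo-strata learning.

### 1.2 Related Work

The value of an optimal policy can be estimated at the root-$n$ rate under suitable conditions (Luedtke and van der Laan, 2016). Other averages over the optimally treated set are harder. The closest results are those of Chen and Gao (2026), who obtained the minimax rate $n^{-s/(2s+1)}$ for integrals over an upper level set of a sufficiently smooth regression. Chen, Chen and Gao (2025) developed the corresponding inference for treatment policies. Qiao (2021) and Munch and Gerds (2026) studied related level-set functionals. In the additive model, we find that $n^{-s/(2s+1)}$ is the correct rate exactly when $T$ has an atom. Every other law permits a faster rate.

Design-dependent rates also arise under weak overlap (Khan and Tamer, 2010). For linear functionals, the modulus of continuity of Donoho and Liu (1991) describes the minimax risk. Related variational problems underlie the estimators of Hirshberg and Wager (2021) and the instance-wise bounds of Mou et al. (2023). Schick and Wefelmeyer (2009) found the rate $(\log n/n)^{1/2}$ for density estimators of sums of squares. It comes from the same inverse-square-root singularity that a turning point creates here.

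Our functional is nonlinear, and its boundary, index and strata probabilities are all unknown. We evaluate the relevant modulus for an arbitrary index law, and show that it can be attained in spite of these unknowns. The evaluation uses classical stopping-time and Whitney constructions (Stein, 1970).

## 2 Notation and Setup

We observe $n$ independent copies of $(X,Z,S,Y)$, comprising covariates $X=(A,C)$, ad exposure, purchase and revenue. Here $C\in[0,1]^d$, while $A$ takes values in an arbitrary measurable space. The potential purchases and revenues satisfy $S=S_Z$ and $Y=Y_Z$, with $Y_z=0$ when $S_z=0$. The stratum is $G=S_0S_1$. Write
$$\pi_g(X)=\mathrm{pr}(G=g\mid X),\qquad \mathcal L_{z,g}(X)=\mathbb E(Y_z\mid G=g,X),$$
$$e_z(X)=\mathrm{pr}(S=1\mid Z=z,X),\qquad w_z(X)=\mathrm{pr}(Z=z\mid X).$$
Let $f(c\mid a)$ be the conditional density of $C$. The strata that purchase under treatment and under control are $\mathcal G_1=\{11,01\}$ and $\mathcal G_0=\{11,10\}$. Thus $\mathcal L_{z,g}=0$ for $g\notin\mathcal G_z$.

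**Assumption 1** (Model of Luo et al., 2025). We have $Z\perp\!\!\!\perp(S_0,S_1,Y_0,Y_1)\mid X$. The odds ratio function $\theta=\pi_{00}\pi_{11}/(\pi_{01}\pi_{10})$ is known. For $g\in\mathcal G_z$ and a known $\mathbb R^p$-valued function $q$,
$$\mathcal L_{z,g}(X)=\mu_{z,g}^{\mathrm T}q(A)+\mathcal L^*_{z,g}(C).$$

The treatment effect of always buyers is then
$$\Delta(X)=T+\tau(C),\qquad T=(\mu_{1,11}-\mu_{0,11})^{\mathrm T}q(A),\qquad \tau=\mathcal L^*_{1,11}-\mathcal L^*_{0,11}.$$
We denote the law of $T$ by $\nu$.

We take costs to be zero, as in the simulations of Luo et al. When purchasers have positive mean revenue, the stratum-specific policies are
$$\rho(01,X)=\rho(00,X)=1,\qquad \rho(10,X)=0,\qquad \rho(11,X)=\mathbb I\{\Delta(X)\ge0\}.$$
The reward for giving label $\tilde g$ to stratum $g$ is
$$\mathcal R(\tilde g\mid g)=\mathbb E\{\mathcal L_{\rho(\tilde g,X),g}(X)\mid G=g\}.$$
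Put $h_{\tilde g}(X)=\sum_g\mathcal R(\tilde g\mid g)\pi_g(X)$. A classifier $\tilde G$ has average reward $V(\tilde G)=\mathbb E\{h_{\tilde G(X)}(X)\}$, which is maximized by $G^*=\arg\max_{\tilde g}h_{\tilde g}$.

Fix $s>1$. The Hölder norm $\|\cdot\|_{C^s}$ bounds the derivatives up to order $\lceil s\rceil-1$, and the Hölder constants of the highest ones with exponent $s-\lceil s\rceil+1$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to Lebesgue measure. Call $F:[0,1]^d\to\mathbb R$ *$M$-regular* if $\|F\|_{C^s}\le M$, $F$ has a zero, and
$$\max_j c_j(1-c_j)|\partial_jF(c)|\ge1/M\quad\text{whenever } |F(c)|\le1/M.$$
This says that the zero set is nonsingular and meets the faces of the cube transversally.

Let $\bar q=(1,q^{\mathrm T})^{\mathrm T}$. Let $B_z(a,c)$ stack the vectors $\pi_g(a,c)\bar q(a)$ over $g\in\mathcal G_z$, and put
$$\Gamma_z(c)=\mathbb E\{B_z(A,c)B_z(A,c)^{\mathrm T}f(c\mid A)\}.$$

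**Assumption 2** (Regularity). The following hold for every covariate value.

(i) The functions $\pi_g$, $w_z$ and $f$ lie in $[1/M,M]$. Both $\pi_g$ and $f$ are $M$-Lipschitz in $c$.

(ii) We have $0\le Y_z\le M$. For $g\in\mathcal G_z$, the mean and variance of $Y_z$ given $(G=g,X)$ are at least $1/M$. Each of $\|q\|$, $\|\mu_{z,g}\|$ and $\|\mathcal L^*_{z,g}\|_{C^s}$ is at most $M$.

(iii) The eigenvalues of $\Gamma_z(c)$ are at least $1/M$.

(iv) The function $\Delta(a,\cdot)$ is $M$-regular.

Part (iii) is a uniform version, at each fixed $c$, of the identifying rank condition of Luo et al. Part (iv) is a regular-level-set condition, imposed at each $a$. No density for $A$ and no smoothness in $a$ are assumed.

Let $\mathcal P(M)$ be the set of laws satisfying Assumptions 1 and 2. Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ depend only on $(M,s,d,p)$.

## 3 A Packing Formula for the Learning Rate

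For a compactly supported probability measure $\nu$ on $\mathbb R$, define
$$r_n(\nu)=\sup\Big\{\sum_i\nu(J_i)|J_i|^s:\ J_1,\dots,J_k\text{ are disjoint intervals},\ \sum_i|J_i|^{2s+1}\le\frac1n\Big\}.\tag{1}$$
Smoothness allows $\tau$ to be raised by about $|J|^s$ on the region where $-\tau\in J$. This moves a reward by about $\nu(J)|J|^s$, at an information cost of $n|J|^{2s+1}$. Formula (1) is the largest total movement available at bounded cost.

**Proposition 1.** We always have $n^{-1/2}\lesssim r_n(\nu)\le n^{-s/(2s+1)}$. In (a), (b) and (d) below, $\nu$ is fixed and constants may depend on it.

(a) If $\nu$ has a square-integrable density, then $r_n(\nu)\asymp n^{-1/2}$. Otherwise $n^{1/2}r_n(\nu)\to\infty$.

(b) If $\nu$ has an atom, then $r_n(\nu)\asymp n^{-s/(2s+1)}$. Otherwise $r_n(\nu)=o(n^{-s/(2s+1)})$.

(c) If $\nu$ is uniform on $\{1/m,2/m,\dots,1\}$, then, uniformly in $m$,
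$$r_n(\nu)\asymp\max\{(nm)^{-s/(2s+1)},\,n^{-1/2}\}.$$

(d) Let $A$ be scalar, with density bounded above and away from zero on a compact interval. Let $T$ be a nonconstant polynomial in $A$. Let $\kappa-1$ be the largest multiplicity of a zero of its derivative in the interval, with $\kappa=1$ if there is none. Then
$$r_n(\nu)\asymp\begin{cases}n^{-1/2},&\kappa=1,\\ (\log n/n)^{1/2},&\kappa=2,\\ n^{-(s+1/\kappa)/(2s+1)},&\kappa\ge3.\end{cases}$$

Under an exclusion restriction on $A$, as in Ding et al. (2011), we have $T=0$. By (b), this is the hardest case for learning rewards. By (c), about $n^{1/(2s)}$ evenly spread levels are as useful as a continuous index. The logarithmic rate in (d) holds on an open set of coefficients, since an ordinary interior turning point survives small perturbations.

**Remark 1.** Let $A$ be uniform on $[-1,1]$ and independent of a uniform $C$. Take $q(a)=(a,a^2,a^3)^{\mathrm T}$, a constant $\theta$, and $\pi_{01}/\pi_{11}=\pi_{11}/\pi_{10}=e^A$. Let $\Delta=T+C_1-1/2$. The choices $T=A/8$, $A^2/8$, $A^3/8$ and $0$ are all compatible with Assumption 2, and they give four different rates.

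## 4 Lower Bound Results

**Theorem 1.** There are constants $\delta_1,n_0>0$ with the following property. For every $n\ge n_0$ and every $P\in\mathcal P(M)$, there is a law $P'\in\mathcal P(2M)$ such that:

(a) $P$ and $P'$ have the same distribution of $(X,Z,G)$, the same slopes $\mu_{z,g}$, and the same functions $\mathcal L^*_{z,g}$ except for $\mathcal L^*_{1,11}$;

(b) for $g\in\{01,10\}$, every estimator $\hat R$ satisfies
$$\max_{Q\in\{P,P'\}}\mathrm{pr}_Q\big\{|\hat R-\mathcal R_Q(11\mid g)|\ge\delta_1r_n(\nu)\big\}\ge\frac14 .$$

This remains true if each user's stratum is observed.

The bound holds at each law in the model. By (a), knowing the strata probabilities, the covariate distribution or the index does not remove it.

## 5 Estimation and Inference

### 5.1 Estimation Procedure

We correct the plug-in estimator along the estimated boundary, using a bandwidth that varies with the index.

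For a dyadic length $\ell\le1$, divide $[0,1]^d$ into cubes of side $\ell$. Let $K_\ell(y,c)$ be the kernel of the orthogonal projection onto functions that are polynomials of degree below $s$ on each cube. It vanishes unless $y$ and $c$ share a cube, and
$$|K_\ell|\lesssim\ell^{-d},\qquad \Big|\int K_\ell(y,c)u(c)\,dc-u(y)\Big|\lesssim\ell^s\|u\|_{C^s}.\tag{2}$$

Fix a tuning value $N\in[n,n\log n]$. Call a partition $\mathcal I$ of $\mathbb R$ into dyadic intervals *admissible* if all its lengths lie in $(N^{-1/(2s)}/2,\ N^{-1/(2s+1)}]$. Define
$$\mathsf B(\mathcal I,\nu)=\sum_{I\in\mathcal I}\nu(I)|I|^s,\qquad \mathsf V(\mathcal I,\nu)=\sum_{I\in\mathcal I}\frac{\nu(I)^2}{|I|},$$
and let $\Upsilon_N(\nu)$ be the minimum of $\mathsf B+(\mathsf V/N)^{1/2}$ over admissible partitions.

Split the sample into three nearly equal folds. Let $\mathbb P_2$ and $\mathbb P_3$ denote averages over the last two.

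*Step 1.* On the first fold, obtain $\hat e_z$, $\hat w_z$, $\hat f$ and additive fits $\hat{\mathcal L}_{z,g}$. They determine $\hat T$, $\hat\tau$, $\hat\Delta$ and $\hat\rho(11,\cdot)$. The other three policies are known. Let $\Pi_g(e_0,e_1;\theta)$ be cell $g$ of the $2\times2$ table with margins $e_0,e_1$ and odds ratio $\theta$. Set $\hat\pi_g=\Pi_g(\hat e_0,\hat e_1;\theta)$, and define $\hat B_z$ accordingly.

*Step 2.* Let $\hat\nu$ be the empirical law of $\hat T$ on the second fold. Choose a partition attaining $\Upsilon_N(\hat\nu)$. Let $\ell(a)$ be the length of its interval containing $\hat T(a)$. Put
$$\hat\Gamma_z(c)=\mathbb P_2\{\hat B_z(A,c)\hat B_z(A,c)^{\mathrm T}\hat f(c\mid A)\}.$$

*Step 3.* For each observation in the third fold, compute
$$\pi_g^\dagger=\hat\pi_g+\sum_z\partial_{e_z}\Pi_g(\hat e_0,\hat e_1;\theta)\frac{\mathbb I(Z=z)}{\hat w_z}(S-\hat e_z),$$
$$D_z=\frac{\mathbb I(Z=z)}{\hat w_z}\Big(Y-\sum_g\hat\pi_g\hat{\mathcal L}_{z,g}\Big)-\sum_g(\pi^\dagger_g-\hat\pi_g)\hat{\mathcal L}_{z,g},\qquad U_z=\hat\Gamma_z(C)^{-1}\hat B_z(X)D_z .$$
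The first display is the usual one-step correction of a principal score; compare Tong et al. (2025). Let $U_{z,g}$ be block $g$ of $U_z$, with $U_{z,g}=0$ if $g\notin\mathcal G_z$.

*Step 4.* Fix $(\tilde g,g)$. Let $W_g=\pi_g(\mathcal L_{1,g}-\mathcal L_{0,g})f$, with plug-in estimate $\hat W_g$. Let $\hat\sigma_a$ be surface measure on $\{y:\hat\Delta(a,y)=0\}$, divided by $\|\nabla\hat\tau(y)\|$. For $d=1$, surface measure means counting measure. Define
$$b_z(c)=\mathbb P_2\big[\bar q(A)\,\mathbb I\{\hat\rho(\tilde g,A,c)=z\}\,\hat\pi_g(A,c)\hat f(c\mid A)\big],$$
$$\Lambda_g(c)=\mathbb P_2\Big[\bar q(A)\int\hat W_g(A,y)K_{\ell(A)}(y,c)\,\hat\sigma_A(dy)\Big].$$

*Step 5.* Set
$$\zeta=\pi_g^\dagger\hat{\mathcal L}_{\hat\rho(\tilde g,X),g}(X)+\sum_zb_z(C)^{\mathrm T}U_{z,g}+\mathbb I(\tilde g=11)\Lambda_g(C)^{\mathrm T}(U_{1,11}-U_{0,11}).\tag{3}$$
With $n_3$ the size of the third fold, report
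$$\hat{\mathcal R}(\tilde g\mid g)=\frac{\mathbb P_3\zeta}{\mathbb P_3\pi_g^\dagger},\qquad \widehat{\mathrm{se}}^{\,2}=\frac{\mathbb P_3\{\zeta-\hat{\mathcal R}(\tilde g\mid g)\pi_g^\dagger\}^2}{n_3(\mathbb P_3\pi_g^\dagger)^2}.$$
The learned pseudo-stratum is $\hat G=\arg\max_{\tilde g}\sum_g\hat{\mathcal R}(\tilde g\mid g)\hat\pi_g$.

### 5.2 Inference

Like Luo et al., we impose uniform rates on the initial estimators.

**Assumption 3.** For some $\gamma\in(1/(2s),1/2]$, the estimators $\hat e_z$, $\hat w_z$, $\hat f$, $\hat\mu_{z,g}$ and $\hat{\mathcal L}^*_{z,g}$ have supremum-norm error $O_p(n^{-\gamma})$. In addition, $\|\hat{\mathcal L}^*_{z,g}\|_{C^s}\le M$.

The next two theorems hold uniformly over any subset of $\mathcal P(M)$ on which Assumption 3 holds uniformly. In particular, $\nu$ may change with $n$.

**Theorem 2.** Under Assumptions 1–3, with $N=n$,
$$\max_{\tilde g,g}|\hat{\mathcal R}(\tilde g\mid g)-\mathcal R(\tilde g\mid g)|=O_p\big\{r_n(\nu)+n^{-(2-1/s)\gamma}\big\}.$$
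For entries other than $\mathcal R(11\mid01)$ and $\mathcal R(11\mid10)$, the term $r_n(\nu)$ can be replaced by $n^{-1/2}$.

**Corollary 1.** Suppose that Assumptions 1 and 2 hold with $s>1+d/2$. Suppose also that $e_z$, $w_z$ and $f$ are known, or estimable in supremum norm at rate $n^{-\gamma}$ for some $\gamma>s/(4s-2)$. Then the revenue fits can be chosen so that the error in Theorem 2 is $O_p\{r_n(\nu)\}$.

The two laws in Theorem 1 share $e_z$, $w_z$, $f$ and $\nu$. Under the conditions of Corollary 1, formula (1) is therefore the local minimax rate at every law. Taking $N$ slightly larger than $n$ gives inference.

**Theorem 3.** Let Assumptions 1–3 hold with $\gamma>s/(4s-2)$, and let $N/n\to\infty$. For $\tilde g=11$ and $g\in\{01,10\}$,
$$\frac{\hat{\mathcal R}(11\mid g)-\mathcal R(11\mid g)}{\widehat{\mathrm{se}}}\ \xrightarrow{d}\ \mathcal N(0,1),\qquad \widehat{\mathrm{se}}=O_p\big\{(N/n)^{1/(4s+2)}r_n(\nu)\big\}.$$

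The same Wald interval thus covers all the cases in Proposition 1. Its length exceeds the optimal estimation rate by a factor that may grow arbitrarily slowly.

We finally turn to the labels. With zero costs, labels $00$ and $01$ are equivalent, and $G^*$ depends on $X$ only through $\xi=(\pi_{01},\pi_{10})/\pi_{11}$. The density conditions below serve as upper and lower margin conditions. Constants may now depend on $P$.

**Proposition 2.** Fix $P\in\mathcal P(M)$ under which $\xi$ has a bounded density on $\mathbb R^2$.

(a) If Assumption 3 holds with $\gamma\ge s/(4s-2)$ and $N=n$, then
$$V(G^*)-V(\hat G)=O_p\Big\{r_n(\nu)^2+\max_g\|\hat\pi_g-\pi_g\|_\infty^2\Big\}.$$

(b) Suppose there is a value of $\xi$ at which label $11$ ties with one of $01,10$ and beats the other, and near which the density is bounded away from zero. For all large $n$, there is then a law $P'\in\mathcal P(2M)$ with the same $\nu$ and the same distribution of $(X,Z,G)$ for which the following holds. Every learned classifier has regret $\gtrsim r_n(\nu)^2$ with probability at least $1/4$ under $P$ or under $P'$.

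If the strata probabilities are known or estimated at the root-$n$ rate, the two bounds match. For example, under these conditions an ordinary turning point in the effect of a scalar $A$ raises the optimal regret from $1/n$ to $(\log n)/n$.

## 6 Discussion

The additive model that identifies misclassification rewards also determines how quickly they can be learned. What matters is how the index $T$ spreads its mass across scales. Under the rank condition and the conditions of Corollary 1, observing the true strata would not improve the rate.

The lower bound holds for every $s>1$, but for $s\le1+d/2$ our upper bound need not match it. We treat $s$ as known, require a regular boundary at every value of $A$, and do not determine sharp constants. The results are theoretical, and we have not assessed finite-sample performance.

## References

Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *Ann. Statist.* 35.

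Chen, X., Chen, Z. and Gao, W. Y. (2025). Inference on welfare and value functionals under optimal treatment assignment. arXiv:2510.25607.

Chen, X. and Gao, W. Y. (2026). Thin sets are not equally thin: minimax learning of submanifold integrals. arXiv:2507.12673.

Ding, P., Geng, Z., Yan, W. and Zhou, X.-H. (2011). Identifiability and estimation of causal effects by principal stratification with outcomes truncated by death. *J. Amer. Statist. Assoc.* 106.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II and III. *Ann. Statist.* 19.

Frangakis, C. E. and Rubin, D. B. (2002). Principal stratification in causal inference. *Biometrics* 58.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* 49.

Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* 78.

Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Ann. Statist.* 44.

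Luo, S., Wu, P. and Geng, Z. (2025). Pseudo-strata learning via maximizing misclassification reward. arXiv:2511.20318.

Mou, W., Ding, P., Wainwright, M. J. and Bartlett, P. L. (2023). Kernel-based off-policy estimation without overlap: instance optimality beyond semiparametric efficiency. Preprint.

Munch, A. and Gerds, T. A. (2026). Nonparametric inference for sublevel-set probabilities of conditional average treatment effect functions. arXiv:2605.15373.

Qiao, W. (2021). Nonparametric estimation of surface integrals on level sets. *Bernoulli* 27.

Schick, A. and Wefelmeyer, W. (2009). Non-standard behavior of density estimators for sums of squared observations. *Statistics & Decisions* 27.

Stein, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.

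Tong, J., Kahan, B., Harhay, M. O. and Li, F. (2025). Semiparametric principal stratification analysis beyond monotonicity. Preprint.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

# Supplementary Material

Throughout, $n$ is sufficiently large, and all index laws are supported in a fixed bounded interval $[-R,R]$.

## S1 Preliminaries

### S1.1 Three forms of the rate

Define the modulus
$$\Omega_n(\nu)=\sup\Big\{\int u\,d\nu:\ u\ge0,\ \|u\|_{C^s(\mathbb R)}\le1,\ \|u\|_2^2\le1/n\Big\}.$$

**Lemma S1.**

(a) $r_n(\nu)\asymp\Omega_n(\nu)\asymp\Upsilon_n(\nu)\gtrsim n^{-1/2}$.

(b) If variables with laws $\nu$ and $\nu'$ can be coupled to differ by at most $n^{-1/(2s)}$, then $r_n(\nu')\asymp r_n(\nu)$.

(c) For $N\ge n$, we have $r_N(\nu)\lesssim(n/N)^{s/(2s+1)}r_n(\nu)$.

*Proof.* Write $\ell_0=n^{-1/(2s)}$ and $\ell_1=n^{-1/(2s+1)}$. Dividing $[-R,R]$ into equal intervals of length a small multiple of $\ell_0$ gives $r_n\gtrsim n^{-1/2}$.

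*First, $\Upsilon_n\lesssim r_n$.* Put $\lambda=3nr_n$. Call a dyadic interval $I$ *heavy* if $|I|>\ell_0/2$ and $\nu(I)\ge\lambda|I|^{s+1}$. The maximal heavy intervals form a finite disjoint family $\mathcal H$. We claim that
$$\sum_{I\in\mathcal H}|I|^{2s+1}\le1/n.\tag{S1}$$

Suppose some $I\in\mathcal H$ is longer than $\ell_1$. Cover it by at most $2|I|/\ell_1$ intervals of length $\ell_1$. One of these has mass at least $\lambda\ell_1^{s+1}/2$. Using it alone in (1) gives $r_n\ge\lambda/(2n)=3r_n/2$, which is impossible.

Hence every term in (S1) is at most $1/n$. If (S1) failed, some subfamily would have its sum in $[1/(2n),1/n]$. By heaviness, this subfamily would again give $r_n\ge\lambda/(2n)$. This proves (S1).

Complete $\mathcal H$ to an admissible partition using the shortest admissible dyadic intervals. By (S1) and (1), $\mathsf B\le r_n+\ell_0^s\lesssim r_n$. Each member of the partition either is not heavy or has a parent that is not heavy. Thus $\nu(I)\le\lambda(2|I|)^{s+1}$, and
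$$\mathsf V\le2^{s+1}\lambda\mathsf B\lesssim nr_n^2.$$

*Second, $\Omega_n\lesssim\Upsilon_n$.* Let $u$ be feasible for $\Omega_n$. The one-dimensional form of (2) gives $u(t)\lesssim|I|^s+|I|^{-1}\int_Iu$ for $t\in I$. Integrating and applying the Cauchy–Schwarz inequality gives $\int u\,d\nu\lesssim\mathsf B+\mathsf V^{1/2}\|u\|_2$ for every admissible partition.

*Third, we turn a packing into a smooth function.* Let $N\ge n$ and $\vartheta=(N/n)^{1/(2s+1)}$. Let $\{J_i\}$ be feasible for $r_N$, and set
$$\varrho(t)=\ell_0+\max_i\{\vartheta|J_i|-\operatorname{dist}(t,J_i)\}_+ .$$
This function is $1$-Lipschitz and at most $2$. It is at least $\vartheta|J_i|$ within distance $\ell_0$ of $J_i$. On any fixed bounded interval,
$$\int\varrho^{2s}\lesssim n^{-1}+\sum_i(\vartheta|J_i|)^{2s+1}\lesssim n^{-1}.$$

Start at $t_0=-R$ and set $t_{j+1}=t_j+\varrho(t_j)/4$ until $R$ is passed. Fix a smooth $\chi\ge0$ that equals one on $[-1/4,1/4]$ and is supported in $[-1/2,1/2]$. Put
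$$u(t)=\sum_j\varrho(t_j)^s\,\chi\{(t-t_j)/\varrho(t_j)\}.$$
If $t$ lies in the support of term $j$, then $2\varrho(t)/3\le\varrho(t_j)\le2\varrho(t)$. It follows that $|t-t_j|\le\varrho(t)$ and $t_{j+1}-t_j\ge\varrho(t)/6$. The supports therefore have bounded overlap.

Each term has bounded $C^s$ norm, so $\|u\|_{C^s}\lesssim1$. Moreover, $u\lesssim\varrho^s$ on its bounded support and $u\gtrsim\varrho^s$ on $[-R,R]$. A constant multiple of $u$ is thus feasible for $\Omega_n$. For $\nu'$ as in (b),
$$\vartheta^s\sum_i\nu'(J_i)|J_i|^s\le\int\varrho^s\,d\nu\lesssim\Omega_n(\nu).$$
Taking $N=n$ and $\nu'=\nu$ completes (a). General $\nu'$ gives (b), by symmetry, and general $N$ gives (c). ∎

### S1.2 Regular boundaries

Let $\sigma_F$ denote surface measure on $\{F=0\}$ divided by $\|\nabla F\|$. The derivative in part (c) below is standard; see Chen and Gao (2026). We need a uniform remainder.

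**Lemma S2.** There is a constant $\delta_0>0$ with the following properties. Let $F$ be $M$-regular, and suppose that $\|u\|_{C^s}\le M$ and $\|u\|_\infty\le\epsilon\le\delta_0$.

(a) The function $F+u$ is $2M$-regular.

(b) The measure $\sigma_F$ has total mass $\asymp1$, and gives mass $\lesssim\ell^{d-1}$ to any cube of side $\ell$. The image of Lebesgue measure under $F$ has density $\asymp1$ on $[-\delta_0,\delta_0]$.

(c) If $W$ has bounded supremum and Lipschitz norms, then
$$\int W\{\mathbb I(F+u\ge0)-\mathbb I(F\ge0)\}\,dc=\int Wu\,d\sigma_F+O(\epsilon^{2-1/s}).$$

*Proof.* Hölder interpolation gives $\|\nabla u\|_\infty\lesssim\epsilon^{1-1/s}$.

At a zero $y$ of $F$, some coordinate $j$ satisfies $y_j(1-y_j)\ge M^{-2}$ and $|\partial_jF(y)|\ge4/M$. Let $Q(y,r)$ be the set of points of $[0,1]^d$ within supremum distance $r$ of $y$. For a constant $r>0$, the box $Q(y,2r)$ avoids the faces $c_j\in\{0,1\}$, and $|\partial_jF|\ge1/M$ on it. In particular, $F$ takes values of both signs that are bounded away from zero. Together with the interpolation bound, this proves (a).

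Within the box, the zero set is a graph over the remaining coordinates $v$, and $d\sigma_F=dv/|\partial_jF|$. The graph is defined for all $v$ within a constant distance of the corresponding coordinates of $y$. A bounded number of boxes $Q(y,r/2)$ cover the zero set. This proves the claims about $\sigma_F$. Applying them to $F-t$ and using the coarea formula completes (b).

The indicators in (c) differ only where $|F|\le\epsilon$. By regularity, every such point is within $O(\epsilon)$ of a zero. A Lipschitz partition of unity therefore reduces the claim to the case where $W$ is supported in one box $Q(y,r)$.

Consider a line in direction $j$ that contributes to either integral. On it, $F$ and $F+u$ have unique roots $x$ and $x'$ in $Q(y,2r)$, with $|x-x'|\lesssim\epsilon$. By the mean value theorem, $x'-x=-u(x)/\partial_j(F+u)(x'')$ for an intermediate point $x''$. The signed length on which the indicators differ is consequently
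$$\frac{u(x)}{|\partial_jF(x)|}+O\big\{\epsilon(\epsilon^{1-1/s}+\epsilon^{\min(1,s-1)})\big\}.$$
We have $\min(1,s-1)\ge1-1/s$, and $W$ varies by $O(\epsilon)$ between the roots. Integrating over $v$ proves (c). ∎

**Lemma S3.** Suppose that $t+\tau$ is $M$-regular for $\nu$-almost every $t$. There is a $1$-Lipschitz function $\bar u\ge0$ such that, with $u(c)=\bar u\{-\tau(c)\}$,
$$\int\bar u\,d\nu\gtrsim r_n(\nu),\qquad\|\bar u\|_\infty\lesssim n^{-s/(2s+1)},\qquad\|u\|_{C^s}\lesssim1,\qquad\|u\|_2\lesssim n^{-1/2}.$$

*Proof.* Take a function attaining at least half of $\Omega_n(\nu)$. Multiply it by a smooth cutoff of bounded $C^s$ norm that equals one on the support of $\nu$ and vanishes beyond distance $\delta_0/2$ from it. Rescale by a constant to restore feasibility.

Lemma S1(a) gives the first bound. Applied to point masses, it also gives the second. The third holds because $C^s$ is closed under composition for $s>1$. The fourth follows from the density bound in Lemma S2(b). ∎

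## S2 The proof of Proposition 1

Every feasible interval has length at most $\ell_1=n^{-1/(2s+1)}$, so $r_n\le\ell_1^s$. The general lower bound is in Lemma S1. For a feasible family, put $\phi=\sum_i|J_i|^s\mathbb I_{J_i}$. The objective in (1) is $\int\phi\,d\nu$, and we have $\|\phi\|_2\le n^{-1/2}$ and $\|\phi\|_\infty\le\ell_1^s$.

(a) If $\nu$ has a square-integrable density, apply the Cauchy–Schwarz inequality. Conversely, suppose that $n^{1/2}r_n$ is bounded along a subsequence. Let $u\ge0$ be smooth and compactly supported, with $\|u\|_2=1$. For large $n$, the function $n^{-1/2}u$ is feasible for $\Omega_n$. Lemma S1 then bounds $\int u\,d\nu$ by a constant independent of $u$. By approximation and positivity, integration against $\nu$ is bounded in the $L^2$ norm on continuous compactly supported functions. The Riesz representation theorem gives a square-integrable density.

(b) An interval of length $\ell_1$ containing an atom gives the lower bound. Hölder's inequality gives
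$$\sum_i\nu(J_i)|J_i|^s\le\Big\{\sum_i\nu(J_i)^{\frac{2s+1}{s+1}}\Big\}^{\frac{s+1}{2s+1}}n^{-\frac s{2s+1}}\le\Big\{\frac{\max_i\nu(J_i)}n\Big\}^{\frac s{2s+1}}.\tag{S2}$$
If $\nu$ has no atom, then $\sup_{|J|\le\ell_1}\nu(J)\to0$.

(c) By (S2), intervals shorter than $1/m$ contribute at most $(nm)^{-s/(2s+1)}$. The other intervals satisfy $\nu(J)\le2|J|$, and those meeting $[0,1]$ have total length at most $3$. They contribute $O(n^{-1/2})$ by the Cauchy–Schwarz inequality.

For the lower bound when $m<n^{1/(2s)}$, center an interval of length $(nm)^{-1/(2s+1)}$ at each atom. For larger $m$, the term $n^{-1/2}$ dominates.

(d) For $\kappa=1$ the density is bounded, so (a) applies. Let $\kappa\ge2$. Near a zero $a_0$ of $T'$ of multiplicity $k-1$, we have $|T'(a)|\asymp|T(a)-T(a_0)|^{1-1/k}$. The density of $\nu$ is therefore $\lesssim D(t)^{1/\kappa-1}$, where $D(t)$ is the distance to the finite set of critical values. A matching lower bound holds on one side of one critical value.

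Splitting $\int\phi\,d\nu$ according to whether $D(t)\le\ell_1$ gives
$$r_n\lesssim\ell_1^{s+1/\kappa}+n^{-1/2}\Big(1+\int_{\ell_1}^1t^{2/\kappa-2}\,dt\Big)^{1/2}.$$
This proves both upper bounds. For $\kappa\ge3$, a single interval of length $\ell_1$ gives the lower bound.

For $\kappa=2$, translate and reflect so that the density is $\gtrsim t^{-1/2}$ on $(0,t_0)$. There are $\asymp\log n$ integers $j$ with $\ell_1\le2^{-j}\le t_0/2$. For each of them, divide $[2^{-j},2^{1-j})$ into equal intervals of length between one half and all of
$$\delta\{2^j/(n\log n)\}^{1/(2s)}.$$
This is possible because the displayed length is at most $2^{-j}$. Each $j$ uses at most $\delta^{2s}/(n\log n)$ of the budget in (1), and contributes $\gtrsim\delta^s(n\log n)^{-1/2}$ to the objective. Take $\delta$ small and sum over $j$. ∎

## S3 The proof of Theorem 1

We may take $Y_0$ and $Y_1$ to be independent given $(G,X)$. This changes neither the rewards nor the law of $(X,Z,G,Y)$.

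Let $\bar u$ and $u$ be as in Lemma S3. For a small constant $\delta\in(0,1)$, define
$$\frac{dP'}{dP}=1+\delta\,\mathbb I(G=11)\,u(C)\,\frac{Y_1-\mathcal L_{1,11}(X)}{\operatorname{var}(Y_1\mid G=11,X)}.\tag{S3}$$
This ratio tends uniformly to one, and has conditional mean one given $(X,Z,G)$. It does not involve $Z$, so ignorability is preserved. It adds $\delta u$ to $\mathcal L^*_{1,11}$ and changes no other stratum mean. By Lemma S2(a), $P'\in\mathcal P(2M)$ when $\delta$ is small and $n$ is large. This proves (a).

Next, $\chi^2(P'\|P)\lesssim\delta^2\|u\|_2^2\lesssim\delta^2/n$. For small $\delta$, the $n$-fold product laws are therefore at total variation distance at most $1/2$. This applies to the full data, including $G$.

Since $u\ge0$, passing to $P'$ enlarges the set treated under label $11$. Suppose that
$$-\delta\bar u(T)/2\le\Delta(X)<0.$$
Because $-\tau(C)=T-\Delta(X)$ and $\bar u$ is $1$-Lipschitz, we have $u(C)\ge\bar u(T)/2$. Hence $\Delta+\delta u\ge0$. By Lemma S2(b), the added set has probability $\gtrsim\delta\int\bar u\,d\nu\gtrsim\delta r_n(\nu)$.

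The functions $\pi_{01}\mathcal L_{1,01}$ and $\pi_{10}\mathcal L_{0,10}$ are unchanged and bounded away from zero. Thus $\mathcal R(11\mid01)$ rises and $\mathcal R(11\mid10)$ falls, each by $\gtrsim r_n(\nu)$. Any test between the two product laws has error probabilities summing to at least $1/2$. Applying this to the test that chooses the reward nearer to $\hat R$ proves (b). ∎

## S4 The proofs of Theorem 2 and Corollary 1

We allow any $N\in[n,n\log n]$, for later use. Put $\epsilon=n^{-\gamma}$. We work on events of arbitrarily high probability on which the initial errors are at most a constant times $\epsilon$. Constants below may depend on that constant.

By Lemma S2(a), applied with a larger $M$, the functions $\hat\Delta(a,\cdot)$ are regular with a common constant. Write $\hat{\mathsf B}$ and $\hat{\mathsf V}$ for the values of $\mathsf B$ and $\mathsf V$ at $\hat\nu$ and the selected partition.

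### S4.1 The selected partition

Condition on the first fold, and let $\nu'$ be the law of $\hat T$. Since $\gamma>1/(2s)$, we have $|\hat T-T|\le N^{-1/(2s)}$. Lemma S1 gives $\Upsilon_N(\nu')\asymp r_N(\nu)$.

Let $\mathcal I'$ attain $\Upsilon_N(\nu')$. Taking expectations over the second fold,
$$\mathbb E\,\mathsf B(\mathcal I',\hat\nu)=\mathsf B(\mathcal I',\nu'),\qquad\mathbb E\,\mathsf V(\mathcal I',\hat\nu)\le\mathsf V(\mathcal I',\nu')+O(N^{1/(2s)}/n).$$
The last term is $O(1)$. The selected partition does at least as well as $\mathcal I'$ for $\hat\nu$, so
$$\hat{\mathsf B}+(\hat{\mathsf V}/N)^{1/2}=O_p\{r_N(\nu)\}.\tag{S4}$$

### S4.2 The boundary weights

By (2) and Lemma S2(b), the integral defining $\Lambda_g(c)$ is $O\{1/\ell(A)\}$. It vanishes unless $|\hat T+\hat\tau(c)|\lesssim\ell(A)$. Therefore
$$\|\Lambda_g(c)\|\lesssim H\{-\hat\tau(c)\},\qquad H=\sum_I\frac{\hat\nu(I)}{|I|}\mathbb I_{I^*},$$
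where $I^*$ is the concentric dilation of $I$ by a fixed factor. On the support of $H$, the image of Lebesgue measure under $-\hat\tau$ has bounded density, by Lemma S2(b).

Let $\mathcal M$ be the Hardy–Littlewood maximal operator, which is bounded on $L^2(\mathbb R)$ (Stein, 1970, Chapter I). For $\phi\ge0$,
$$\int H\phi\lesssim\sum_I\hat\nu(I)\inf_I\mathcal M\phi\le\sum_I\frac{\hat\nu(I)}{|I|}\int_I\mathcal M\phi\lesssim\hat{\mathsf V}^{1/2}\|\phi\|_2.$$
Hence $\|H\|_2^2\lesssim\hat{\mathsf V}$. The bounds on $\|H\|_1$ and $\|H\|_\infty$ are direct, and we obtain
$$\|\Lambda_g\|_1\lesssim1,\qquad\|\Lambda_g\|_2^2\lesssim\hat{\mathsf V},\qquad\|\Lambda_g\|_\infty\lesssim N^{1/(2s)}.\tag{S5}$$

### S4.3 The corrected residuals

Let $\mathbb E'$ denote expectation over a new observation, given the first two folds. Write $\mathcal L_{z,g}=\bar q(A)^{\mathrm T}\beta_{z,g}(C)$, and stack the vectors $\beta_{z,g}$ into $\beta_z$.

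At fixed margins, the derivative of the log odds ratio with respect to $\pi_{11}$ is $\sum_g\pi_g^{-1}>0$. The implicit function theorem shows that $\Pi_g$ has bounded first and second derivatives on the relevant compact set. Taylor expansion and the identity $\mathbb E(Y\mid Z=z,X)=\sum_g\pi_g\mathcal L_{z,g}$ give
$$\mathbb E'(\pi_g^\dagger\mid X)=\pi_g+O(\epsilon^2),\qquad \mathbb E'(D_z\mid X)=B_z^{\mathrm T}(\beta_z-\hat\beta_z)+O(\epsilon^2).\tag{S6}$$

We also have $\|\hat\Gamma_z-\Gamma_z\|_\infty=O_p(\epsilon)$. Replacing the fitted functions by the true ones costs $O(\epsilon)$. What remains is the empirical error of a bounded class that is Lipschitz in the finite-dimensional parameter $c$. Its supremum is $O_p(n^{-1/2})$ (van der Vaart, 1998, Chapter 19).

Substituting into the definition of $U_z$ gives, simultaneously for all integrable vector functions $b$,
$$\mathbb E'\{b(C)^{\mathrm T}U_z\}=\int b^{\mathrm T}(\beta_z-\hat\beta_z)\,dc+O_p(\epsilon^2)\|b\|_1.\tag{S7}$$
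With probability tending to one, $U_z$ and $\pi_g^\dagger$ are uniformly bounded.

### S4.4 The proof of Theorem 2

Write $\hat\rho=\hat\rho(\tilde g,X)$. By (S6), the first term of (3) has conditional mean $\mathbb E'(\pi_g\hat{\mathcal L}_{\hat\rho,g})+O(\epsilon^2)$. By (S7), the second has conditional mean
$$\mathbb P_2\int\hat\pi_g(\mathcal L_{\hat\rho,g}-\hat{\mathcal L}_{\hat\rho,g})\hat f\,dc+O_p(\epsilon^2)=\mathbb E'\{\pi_g(\mathcal L_{\hat\rho,g}-\hat{\mathcal L}_{\hat\rho,g})\}+O_p(\epsilon^2).$$
Here the second-fold sampling error is $O_p(\epsilon n^{-1/2})$, which is $O_p(\epsilon^2)$. The first two terms together thus have conditional mean $\mathbb E'(\pi_g\mathcal L_{\hat\rho,g})+O_p(\epsilon^2)$.

For $\tilde g\ne11$, this leading term equals $\mathrm{pr}(G=g)\mathcal R(\tilde g\mid g)$. For $\tilde g=11$, it falls short of that target by
$$\mathbb E'\int W_g\{\mathbb I(\Delta\ge0)-\mathbb I(\hat\Delta\ge0)\}\,dc=\mathbb E'\int W_g(\Delta-\hat\Delta)\,d\hat\sigma_A+O(\epsilon^{2-1/s}),\tag{S8}$$
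by Lemma S2(c).

By (S5) and (S7), the third term of (3) has conditional mean
$$\mathbb P_2\int\hat W_g(A,y)\Big\{\int K_{\ell(A)}(y,c)(\Delta-\hat\Delta)(A,c)\,dc\Big\}\hat\sigma_A(dy)+O_p(\epsilon^2).$$
By (2), replacing the braces by $(\Delta-\hat\Delta)(A,y)$ costs $O\{\mathbb P_2\,\ell(A)^s\}=O(\hat{\mathsf B})$. Replacing $\hat W_g$ by $W_g$, and then $\mathbb P_2$ by $\mathbb E'$, costs $O_p(\epsilon^2)$. The result is the linear term in (S8). Consequently, writing $\mathcal R=\mathcal R(\tilde g\mid g)$,
$$\mathbb E'(\zeta-\mathcal R\pi_g^\dagger)=O_p(\hat{\mathsf B}+\epsilon^{2-1/s}),\qquad \mathbb E'(\zeta-\mathcal R\pi_g^\dagger)^2\lesssim1+\hat{\mathsf V}.\tag{S9}$$

Now $\hat{\mathcal R}-\mathcal R=\mathbb P_3(\zeta-\mathcal R\pi_g^\dagger)/\mathbb P_3\pi_g^\dagger$. The denominator is $\mathrm{pr}(G=g)+o_p(1)$, and $\mathrm{pr}(G=g)\ge1/M$. Chebyshev's inequality, (S4) and (S9), with $N=n$, prove the main bound.

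The third term of (3) is absent if $\tilde g\ne11$. It also vanishes for $g\in\{00,11\}$, because then $\hat W_g=0$ on the estimated boundary. In these cases $\hat{\mathsf B}$ and $\hat{\mathsf V}$ drop out of (S9), which proves the remaining assertion. ∎

### S4.5 The proof of Corollary 1

The condition $s>1+d/2$ is equivalent to $s/(2s+d)>s/(4s-2)$. Decreasing $\gamma$ if necessary, assume that it lies strictly between these two numbers. Then $1/(2s)<\gamma<1/2$.

On half of the first fold, construct the nuisance estimates and a preliminary $\hat\Gamma_z$. On the other half, put
$$Y_z^\circ=\hat\Gamma_z(C)^{-1}\hat B_z(X)\,\mathbb I(Z=z)Y/\hat w_z(X).$$
The calculation behind (S7) shows that $b(C)^{\mathrm T}Y_z^\circ$ has conditional mean $\int b^{\mathrm T}\beta_z\,dc+O_p(\epsilon)\|b\|_1$.

Estimate $\beta_z(c)$ by averaging $K_\ell(c,C)Y_z^\circ$, with dyadic $\ell\asymp(\log n/n)^{1/(2s+d)}$. Apply (2) to the bias, and Bernstein's inequality to the $O(\ell^{-d})$ polynomial coefficients. The uniform error is
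$$O_p\big[\epsilon+\ell^s+\{\log n/(n\ell^d)\}^{1/2}\big]=O_p(\epsilon).$$

Replace each block of this estimate by an approximately nearest element, in supremum norm, whose first coordinate lies in the Hölder ball of radius $M$ and whose other coordinates are constant. The truth belongs to this set, so the rate is preserved. Assumption 3 now holds. Since $(2-1/s)\gamma>1/2$, Theorem 2 gives the result. ∎

## S5 The proof of Theorem 3

Let $v^2$ be the variance of $\zeta-\mathcal R\pi_g^\dagger$ given the first two folds. By (S4) and Lemma S1(c), $\hat{\mathsf B}=o_p\{r_n(\nu)\}$. Since $\epsilon^{2-1/s}=o(n^{-1/2})$, the conditional mean in (S9) is also $o_p\{r_n(\nu)\}$. We show that, with probability tending to one,
$$v\gtrsim\|\Lambda_g\|_2\gtrsim n^{1/2}r_n(\nu).\tag{S10}$$

Given $(X,Z=1,S=1)$, the variable $\zeta-\mathcal R\pi_g^\dagger$ is affine in $Y$. Its slope has the form
$$\mathbf b(C)^{\mathrm T}\hat\Gamma_1(C)^{-1}\hat B_1(X)/\hat w_1(X),$$
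where block $11$ of $\mathbf b$ equals $\Lambda_g$. The conditional variance of $Y$ is at least $1/M$. Assumption 2(iii) then gives $v^2\gtrsim\|\mathbf b\|_2^2\ge\|\Lambda_g\|_2^2$.

For the second inequality, apply Lemma S3 to $\hat\tau$ and the law $\nu'$ from Section S4.1. The resulting function $u$ equals $\bar u(\hat T)$ on the support of $\hat\sigma_A$. For $g\in\{01,10\}$, the weight $\hat W_g$ has constant sign and is bounded away from zero. Let $\Lambda_{g,1}$ be the first coordinate of $\Lambda_g$. By (2) and Lemma S2(b),
$$\mathbb P_2\bar u(\hat T)\lesssim\Big|\int\Lambda_{g,1}u\,dc\Big|+\hat{\mathsf B}\lesssim n^{-1/2}\|\Lambda_g\|_2+\hat{\mathsf B}.$$
The left side has conditional mean $\gtrsim r_n(\nu')\asymp r_n(\nu)$. Its sampling error is $O_p(\|\bar u\|_\infty n^{-1/2})=o_p\{r_n(\nu)\}$. This proves (S10).

Thus $v\gtrsim1$, and the conditional mean is $o_p(v/\sqrt n)$. By (S5), the summands are bounded by $O(N^{1/(2s)})=o(\sqrt n)$. The conditional Berry–Esseen bound is therefore $O\{N^{1/(2s)}/(v\sqrt n)\}=o(1)$.

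The same bound on the summands and Chebyshev's inequality give $\mathbb P_3(\zeta-\mathcal R\pi_g^\dagger)^2/v^2\to1$ in probability. Replacing $\mathcal R$ by $\hat{\mathcal R}$, which is consistent by (S4) and (S9), preserves this limit. Slutsky's theorem gives asymptotic normality.

Finally, (S4), (S9) and Lemma S1(c) give
$$\widehat{\mathrm{se}}=O_p\{(N/n)^{1/2}r_N(\nu)\}=O_p\{(N/n)^{1/(4s+2)}r_n(\nu)\}.\qquad∎$$

## S6 The proof of Proposition 2

Write $h_{\tilde g}=\pi_{11}H_{\tilde g}(\xi)$, where
$$H_{\tilde g}(\xi)=\mathcal R(\tilde g\mid11)+\xi_1\mathcal R(\tilde g\mid01)+\xi_2\mathcal R(\tilde g\mid10).$$
By regularity, $\Delta$ takes each sign with positive probability. Hence
$$0=\mathcal R(10\mid01)<\mathcal R(11\mid01)<\mathcal R(01\mid01).$$

(a) We use the plug-in comparison argument of Audibert and Tsybakov (2007). The pairwise differences of $H_{10}$, $H_{11}$ and $H_{01}$ are nonconstant affine functions, and $H_{00}=H_{01}$. Since $\xi$ has bounded range and bounded density,
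$$\mathrm{pr}\{0<h_{G^*}-h_{\tilde g}\le t\text{ for some }\tilde g\}\lesssim t.$$
Suppose that all estimated scores are uniformly within $\eta$ of the true scores. The selected label then loses at most $2\eta$, and loses a positive amount with probability $O(\eta)$. The regret is thus $O(\eta^2)$, and Theorem 2 bounds $\eta$.

(b) Let $\tilde g$ be the label that ties with $11$, and write
$$F=H_{11}-H_{\tilde g}=\alpha_0+\alpha_1\xi_1+\alpha_2\xi_2.$$
Here $\alpha_0>0$, since it is the mean positive or negative part of $\Delta$ among always buyers.

The perturbation (S3) changes $\alpha_1$ by $\gtrsim r_n(\nu)$. It changes $\alpha_0$ by $O(\|u\|_1)=O(n^{-1/2})$. If $n^{1/2}r_n(\nu)$ exceeds a sufficiently large constant, it therefore changes $\alpha_1/\alpha_0$ by $\gtrsim r_n(\nu)$.

Otherwise $r_n(\nu)\asymp n^{-1/2}$. In that case, use (S3) with stratum $01$ in place of $11$ and with $u=n^{-1/2}$. This changes only $\alpha_1$, and by $\asymp n^{-1/2}$.

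In either case, the two product laws are at total variation distance at most $1/2$. Denoting quantities under $P'$ by primes, we have
$$F/\alpha_0=1+\psi^{\mathrm T}\xi,\qquad F'/\alpha_0'=1+\psi'^{\mathrm T}\xi,\qquad r_n(\nu)\lesssim\eta:=\|\psi-\psi'\|\to0.$$

Take a small disc around the tie point on which the density of $\xi$ is bounded below and the third label is worse than both competitors. The line $F=0$ does not pass through the origin. Hence $|(\psi-\psi')^{\mathrm T}\xi|\gtrsim\eta$ on a segment of that line, of fixed length, inside the concentric disc of half the radius.

It follows that $F$ and $F'$ have opposite signs and magnitudes $\gtrsim\eta$ on a subset of the disc of area $\gtrsim\eta$. On this subset, every label loses $\gtrsim\eta$ under at least one of the two laws. The two regrets of any classifier therefore sum to $\gtrsim\eta^2\gtrsim r_n(\nu)^2$.

Apply the testing argument of Section S3 to the test that chooses the law under which the learned classifier has the smaller regret. This proves (b). ∎
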